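# When can local experts adapt? Distributed Gaussian processes on overlapping regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Gaussian process regression each machine may tune its own length scale, after which the local posteriors are combined point by point. This is known to give adaptive minimax rates when the machines own disjoint intervals. We determine for which allocations of the data such adaptation is possible. The machines may have unequal sample sizes and sample arbitrary, possibly overlapping, cubes in $[0,1]^d$. We give an explicit condition on the allocation that is necessary and sufficient. If it holds, a weighted average of hierarchical Matérn posteriors adapts. If it fails, no local procedures adapt when aggregated by locally computed weights, products of experts or medians, however many bits are transmitted. For $m$ equal machines, $r$ of which cover each point, the condition is $mr=O(n^{d/(2\beta_2+d)})$, where $\beta_2$ is the largest regularity considered. A second characterisation shows that, up to logarithmic factors, adaptation to local regularity is possible exactly when the split is spatial. Both lower bounds rest on an inequality for threshold functions of independent statistics that needs no moment conditions.

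## 1 Introduction

Gaussian process (GP) priors are a default choice in nonparametric regression. One reason is that a hyper-prior on the length scale lets the posterior attain the minimax rate without knowledge of the regularity of the truth. However, exact computation takes cubic time, and the data are often held at several sites. Distributed methods therefore fit a GP on each machine and merge the results. Common merging rules act pointwise: the prediction at $x$ is an average of the local predictions at $x$, with weights that the experts compute from their own data. Examples are consensus averaging [16], products of experts [5, 6] and the Bayesian committee machine [20].

If the regularity is known, randomly split data can be merged without loss in rate [10, 18, 23]. If it is unknown, standard marginal likelihood tuning can fail [18]. Szabó, Hadji and van der Vaart [17] showed that splitting by location avoids this failure. With $m=o(n^{1/(2\alpha+1)}/\log n)$ disjoint intervals and independent hierarchical Matérn priors, the glued posterior adapts to regularities up to $\alpha$. Their simulations also suggest that the choice of weights matters greatly, and that spatial splitting adapts to local regularity.

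These results concern particular procedures and two extreme allocations. They leave open whether spatial splitting is necessary, whether better weights would allow more machines, and what happens when the sites overlap in part. We answer these questions for a class of estimators that we call voting rules. It contains all the rules above, with arbitrary local procedures.

Our main result, Theorem 5, gives an explicit function $\kappa_n$ of the allocation such that an adaptive voting rule exists if and only if $1/\kappa_n$ is bounded in measure. There is no logarithmic gap, and whenever adaptation is possible it is achieved by averaging hierarchical Matérn posteriors. Theorem 6 characterises adaptation at a given point. At every relevant scale one machine must hold an inverse polylogarithmic share of the data near that point, so local adaptation is exclusive to spatial splitting.

The main difficulty is in the lower bounds. Data-dependent weights make the aggregate nonlinear, and the weights may be heavy-tailed, so no bias–variance decomposition is available. The messages are unrestricted, so the information inequalities of [4, 19] do not apply either. We use coupling and anti-concentration instead (Lemma 13).

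Section 2 contains the framework and the general theorems, Section 3 treats examples, and Section 4 discusses limitations. Related work is compared in Section A. The proofs are in Sections B and C, and Section D states the results we quote.

We write $C_1^\beta$ for the set of functions on $\mathbb R^d$ whose derivatives up to order $b$ are bounded by 1, and whose derivatives of order $b$ are $(\beta-b)$-Hölder with constant 1. Here $b=\lceil\beta\rceil-1$. The symbol $|\cdot|$ denotes Lebesgue measure or Euclidean norm, and $|g|_s$ is the $L_2(\mathbb R^d)$-norm of the derivatives of order $s$. We set
$$\varepsilon_\beta=n^{-\beta/(2\beta+d)},\qquad h_\beta=n^{-1/(2\beta+d)},\qquad\text{so that}\qquad \varepsilon_\beta=h_\beta^{\beta}=(nh_\beta^d)^{-1/2}.$$

## 2 Distributed inference on overlapping regions

Machine $k\in\{1,\dots,m\}$ observes $n_k$ pairs
$$Y_{k,i}=f_0(X_{k,i})+Z_{k,i},\qquad Z_{k,i}\sim\mathcal N(0,1),$$
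where all covariates and errors are independent and $n=\sum_kn_k$. We write $\mathbf Y^{(k)}$ for its responses and $\mathbf X$ for the covariates of all machines. Its region is a closed axis-parallel cube $\mathcal D_k\subset[0,1]^d$ of side $\ell_k$, and its *share* of the data there is
$$\pi_k=\frac{n_k}{n|\mathcal D_k|}.$$
Thus $\sum_k\pi_k|\mathcal D_k|=1$. The allocation is known and may change with $n$ in any way.

**Assumption 1.** There is a constant $B\ge1$ such that the covariates of machine $k$ have a density that vanishes outside $\mathcal D_k$ and lies between $1/(B|\mathcal D_k|)$ and $B/|\mathcal D_k|$ on it. Moreover, $\sum_k\pi_k1_{\mathcal D_k}\le B$ almost everywhere, and $n_k\ge(\log n)^2$.

This assumption is in force throughout. We fix a range of regularities $d/4<\beta_1<\beta_2$, and a prior regularity $\alpha\ge\beta_2$ such that $s=\alpha+d/2$ is an integer. Unless stated otherwise, constants depend only on $d,B,\alpha,\beta_1,\beta_2$.

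### 2.1 Aggregation rules

Estimators may depend on a random element $U$ that is independent of the data. In particular, a draw from an aggregated posterior is an estimator.

**Definition 2.** An estimator $\hat f$ is a *voting rule* if for every $x$ there are measurable real functions $g_{k,x}$ such that
$$\hat f(x)>0\quad\Longleftrightarrow\quad\sum_{k=1}^m g_{k,x}(\mathbf Y^{(k)},\mathbf X,U)>0 .$$

Only the sign of $\hat f(x)$ is constrained. If $T_k(x)$ and $W_k(x)\ge0$ are arbitrary local statistics with $\sum_kW_k>0$, then $\sum_kW_kT_k/\sum_kW_k$ is a voting rule, with $g_{k,x}=W_k(x)T_k(x)$. This covers the four distributed methods compared in [17], for every local prior and every local tuning method. The predictive means of products of experts and of committee machines with centred priors are covered in the same way.

The smallest minimiser of $u\mapsto\sum_k\Phi_{k,x}(u)$, for convex functions $\Phi_{k,x}$ computed locally, is also a voting rule, with $g_{k,x}=-\Phi_{k,x}'(0+)$. This includes weighted medians and modes of products of log-concave predictive densities.

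We measure performance at a point by
$$p_n(M,x)=\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{f_0\in C_1^\beta}P_{f_0}\big(|\hat f(x)-f_0(x)|\ge M\varepsilon_\beta\big).$$
Let $p_n(M)$ be the same quantity with $x$ replaced, inside the probability, by an independent uniform point of $[0,1]^d$. We call $\hat f$ *adaptive* if
$$\lim_{M\to\infty}\limsup_{n\to\infty}p_n(M)=0 .$$
Adaptation in $L_2$ implies this property, so our lower bounds also apply to the $L_2$-loss.

### 2.2 Posterior contraction for calibrated Matérn experts

Let $G^\tau$ be the Matérn process on $\mathbb R^d$ with spectral density $\tau^{2\alpha}(\tau^2+|\xi|^2)^{-s}$. Machine $k$ uses the grid
$$N_j=2^{jd},\qquad \eta_j=2^{-j}\ell_k,\qquad \tau_j=(n\eta_j^{2s})^{-1/(2\alpha)},\qquad j=0,\dots,J_k,$$
where $J_k$ is the largest $j$ with $N_j\le n_k/(\log n)^2$. Given $j$, its prior is the law of $\pi_k^{-1/2}G^{\tau_j}$. Let $\Sigma_j$ be the covariance matrix of this process at the local covariates, and let $A_j=\Sigma_j(I+\Sigma_j)^{-1}$. The hyper-prior is
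$$\Pi^{(k)}(j)\ \propto\ \det(I+\Sigma_j)^{1/2}\exp\big\{-\tfrac12\operatorname{tr}A_j-\tfrac12\pi_kN_j\big\}.\tag{1}$$
It depends on neither the responses nor $\beta$.

Let $f^{(k)}$ be independent draws from the local posteriors. For deterministic $\omega_k\in[0,1]$, a draw from the aggregated posterior is
$$f=\frac1\kappa\sum_{k=1}^m\omega_k\pi_k1_{\mathcal D_k}f^{(k)},\qquad \kappa=\sum_{k=1}^m\omega_k\pi_k1_{\mathcal D_k},\tag{2}$$
with $f=0$ where $\kappa=0$.

**Theorem 3.** *There are events $\Omega_n$, determined by $\mathbf X$ and of probability tending to one, on which for all $\beta\in[\beta_1,\beta_2]$ and $f_0\in C_1^\beta$,*
$$\mathbb E_{f_0}\Big[\int\kappa^2(f-f_0)^2\,\Big|\,\mathbf X\Big]\lesssim\varepsilon_\beta^2+\sum_{k=1}^m\omega_k\frac{|\mathcal D_k|}{n_k}.$$

The proof is in Section B.1.

**Remark 4.** The determinant in (1) cancels the complexity penalty of the marginal likelihood, and the trace compensates for the expected fit to the noise. The remaining penalty $\pi_kN_j$ charges a machine only for the part of its variance that survives averaging. Each expert therefore undersmooths by the right amount without consulting the others.

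### 2.3 Adaptation

Let $D_n=n^{d/(2\beta_2+d)}$ be the effective dimension of the smoothest class, and define
$$v_k=D_n\pi_k^2|\mathcal D_k|,\qquad \kappa_n(x)=\sum_{k:\,x\in\mathcal D_k}\pi_k\min(1,v_k).$$
To interpret $v_k$, consider a signal with $D_n$ coefficients, each at the noise level of the full data. Machine $k$ sees $D_n|\mathcal D_k|$ of them, each with squared signal-to-noise ratio $\pi_k$. Its chi-squared statistic thus moves by about $\sqrt{v_k}$ standard deviations. Hence $\kappa_n(x)$ is, roughly, the share of the data at $x$ held by machines that can detect such a signal on their own.

**Theorem 5.** *The following statements are equivalent.*

1. *There exists an adaptive voting rule.*
2. *The aggregated posterior (2) with $\omega_k=\min(1,v_k)$ is adaptive.*
3. $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\big|\{x\in[0,1]^d:\kappa_n(x)\le\delta\}\big|=0$.

*If $\kappa_n$ is bounded away from zero, uniformly in $n$ and almost every $x$, then this posterior also contracts in $L_2$ at the rate $\varepsilon_\beta$, uniformly over $\beta\in[\beta_1,\beta_2]$ and $f_0\in C_1^\beta$.*

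The proof is in Section B.3. The idea behind necessity is as follows. Let $u$ be a wide positive bump with a narrow dip at $x$, so that $u(x)<0$. If the dip is below the noise level, an estimator that is optimal for smooth functions must report a positive value at $x$. If $u$ is multiplied by a large constant, an estimator that is optimal for rough functions must report a negative value. We show that a vote among weakly informed machines cannot make this reversal, even when such bumps are placed all over the domain.

### 2.4 Local adaptation

Let $Q(x,t)$ be the cube with centre $x$ and side $t$.

**Theorem 6.** *For $x_0\in[0,1]^d$ the following statements are equivalent.*

1. *There are a voting rule and a constant $\nu>0$ with $p_n((\log n)^\nu,x_0)\to0$.*
2. *There is a constant $\nu'>0$ such that, for $L=(\log n)^{\nu'}$ and all large $n$,*
$$\max_k\ \pi_k\,\big|\mathcal D_k\cap Q(x_0,Lh_\beta)\big|\ \ge\ h_\beta^d/L\qquad\text{for every }\beta\in[\beta_1,\beta_2].\tag{3}$$

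*Under (3), the rule can be chosen so that its guarantee requires $f_0$ to agree with an element of $C_1^\beta$ only on $Q(x_0,2Lh_\beta)$.*

Condition (3) says that, at each scale, one machine has almost enough data near $x_0$ to attain the full-data rate alone. The proof is in Section B.4.

When the machines fall short by a power of $n$, a power of $n$ is also lost in the rate.

**Theorem 7.** *There is $c>0$ such that the following holds for all large $n$, all $2\le M\le n^c$ and every voting rule. If $M\le(\max_kv_k)^{-c}$, then $p_n(M)\ge c$. If $M\le(\max_k\pi_k)^{-c}$, then $p_n(M,x_0)\ge c$ for every $x_0\in[0,1]^d$.*

The proof is in Section B.2.

## 3 Examples

### 3.1 Equal machines

Suppose that $n_k=n/m$ and $|\mathcal D_k|=r/m$, and that almost every point lies in between $r/B$ and $Br$ regions. The case $r=1$ is spatial splitting, and $r=m$ is random splitting.

**Corollary 8.** *For equal machines the following statements hold.*

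1. *The posterior (2) with $\omega_k=1$ contracts in $L_2$ at the rate $\varepsilon_\beta+\sqrt{mr/n}$.*
2. *An adaptive voting rule exists if and only if $mr=O(D_n)$.*
3. *At any given point, a voting rule can adapt up to a power of $\log n$ if and only if both $r$ and $m/D_n$ are bounded by a power of $\log n$.*

For $d=r=1$ and $\alpha=\beta_2$, the limit is $m=O(n^{1/(2\alpha+1)})$. In our model, the logarithm in the condition of [17] can thus be removed. The power cannot be improved by the exponential weights proposed there, or by any other local weights.

If $r$ is a positive power of $n$ and $mr=O(D_n)$, global adaptation costs nothing. Nevertheless, by Theorem 7, every voting rule loses a power of $n$ in the worst case at each fixed point.

### 3.2 Unequal machines

**Corollary 9.** *If $\mathcal D_k=[0,1]^d$ for all $k$, an adaptive voting rule exists if and only if, for some $c>0$ and all large $n$, the machines with $n_k\ge cn/\sqrt{D_n}$ together hold at least $cn$ observations.*

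*If the $\mathcal D_k$ tile $[0,1]^d$ and $\pi_k\ge1/B$, an adaptive voting rule exists if and only if*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sum_k|\mathcal D_k|\,1\{|\mathcal D_k|\le\delta/D_n\}=0.$$

When all machines share one region, it suffices that large machines hold a fixed fraction of the data. When the regions are disjoint, large machines must cover almost the whole domain. Both corollaries are proved in Section C.

## 4 Discussion

For pointwise aggregation, the allocation of the data alone decides whether adaptation is possible. When it is possible, deterministic weights suffice, provided that the hyper-priors account for the overlap.

The lower bounds do not cover a central machine that compares the experts and then selects a resolution, or aggregation by a geometric median in function space. Some restriction on the centre is unavoidable, since otherwise the machines could send their raw data.

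We assumed Gaussian errors of known variance, which the calibration (1) uses, and $\beta_1>d/4$. The exponent in Theorem 7 is not optimised. The rule constructed for Theorem 6 is not Bayesian. Pointwise rates and frequentist coverage of the posterior (2) are not treated here.

## A Comparison with other approaches to distributed adaptation

Szabó and van Zanten [19] and Cai and Wei [4] study identically distributed machines with an unrestricted centre and a limited number of bits. For that model, [19] shows that $L_2$-adaptation with minimal communication breaks down at about $\sqrt{D_n}$ machines, and that supremum norm adaptation fails for polynomially many machines. The additional number of bits needed for $L_2$-adaptation is determined in [4], using a local thresholding procedure.

The idea that local testing rates govern distributed adaptation comes from these papers, and the case $r=m$ of Corollary 8 has the same critical exponent. Their lower bounds do not constrain voting rules, which may transmit arbitrarily many bits, and they do not consider machines with different regions. The methods of [12, 21, 22] tune the estimator by combining information from several machines, and so address a different architecture.

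Our upper bound combines several known devices. Inflating the local prior is taken from consensus Monte Carlo [16, 18]. Choosing prior odds to produce a prescribed penalty goes back to [8]. The trace term in (1) plays the role of the minimal penalty of [1], and the posterior of $j$ is an exponential weighting scheme as in [14]. Lemma 11 is a sampling inequality of the type in [15]. The rule in Theorem 6 rewrites the interval-intersection method of [9, 13] as a vote. The lower bounds use the standard random-sign priors of nonparametric testing [11]. To our knowledge, Lemma 13 and the two characterisations are new.

## B Proofs of the general results

### B.1 Proof of Theorem 3

We work on the event $\Omega_n$ of Lemma 11. Expectations are conditional on $\mathbf X$ and include the posterior draws. Put $\lambda_k=n\pi_k$ and $\rho_k=n_k\varepsilon_\beta^2+1/\pi_k$, and let $\|\cdot\|$ be the norm of $L_2(\mathcal D_k)$. We show below that
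$$\lambda_k\|\mathbb Ef^{(k)}-f_0\|^2\lesssim\rho_k,\qquad \lambda_k\,\mathbb E\|f^{(k)}-f_0\|^2\lesssim\rho_k/\pi_k.\tag{4}$$
The $f^{(k)}$ are independent and $\kappa\le B$. Applying the Cauchy–Schwarz inequality to the bias gives
$$\mathbb E\int\kappa^2(f-f_0)^2\le B\sum_k\omega_k\pi_k\|\mathbb Ef^{(k)}-f_0\|^2+\sum_k\omega_k^2\pi_k^2\,\mathbb E\|f^{(k)}-f_0\|^2\lesssim\frac1n\sum_k\omega_k\rho_k .$$
This proves the theorem, because $1/(n\pi_k)=|\mathcal D_k|/n_k$. From now on we fix $k$ and drop it from $\pi,\lambda,\rho,J$ and the observations.

**A fixed length scale.** The reproducing kernel Hilbert space (RKHS) of the $j$th prior is $H^s(\mathbb R^d)$, with norm
$$\|g\|_j^2\asymp\pi\tau_j^d\|g\|_{L_2(\mathbb R^d)}^2+\lambda\eta_j^{2s}|g|_s^2.\tag{5}$$
We use three standard identities of Gaussian regression.

- The posterior mean $\mathcal M_jy$ for data $y$ minimises $\sum_i(y_i-g(X_i))^2+\|g\|_j^2$, and the minimum is $y^T(I-A_j)y$.
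- For $g=\mathcal M_jy$ we have $\sum_ig(X_i)^2+\|g\|_j^2=y^TA_jy$.
- The posterior variance is $\sigma_j^2(x)=\sup\{g(x)^2:\sum_ig(X_i)^2+\|g\|_j^2\le1\}$, and $\sum_i\sigma_j^2(X_i)=\operatorname{tr}A_j$.

By Lemma 11 and (5), we have $\sigma_j^2\lesssim N_j/n_k$ on $\mathcal D_k$, and
$$\lambda\|\mathcal M_jy\|^2\lesssim y^TA_jy\le|y|^2,\qquad \operatorname{tr}A_j+\lambda\int_{\mathcal D_k}\sigma_j^2\lesssim N_j.\tag{6}$$
Let $\mathbf f=(f_0(X_i))_i$ and define
$$\phi_j=\mathbf f^T(I-A_j)\mathbf f,\qquad R_j=\phi_j+\pi N_j,\qquad \bar R_j=n_k\eta_j^{2\beta}+\pi N_j .$$
Inserting the function $g_j$ of Lemma 12 in the minimisation problem gives $R_j\lesssim\bar R_j$.

**The oracle level.** Let $j_*$ be the smallest $j\le J$ with $\eta_j\le h_\beta$, and let $j_*=J$ if there is none. We claim that $\bar R_{j_*}\lesssim\rho$.

In both cases $N_{j_*}\le1+2^d|\mathcal D_k|h_\beta^{-d}$. Since $\pi\le B$, this gives $\pi N_{j_*}\lesssim\rho$. In the first case we also have $n_k\eta_{j_*}^{2\beta}\le n_k\varepsilon_\beta^2$. In the second case $h_\beta<\eta_J\le1$, and the definition of $J$ gives $\lambda\le2^d\eta_J^{-d}(\log n)^2$. Hence
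$$\pi n_k\eta_J^{2\beta}\le\frac{\lambda^2\eta_J^{2\beta}}n\lesssim(\log n)^4\max\big\{n^{-1},\,n^{(d-4\beta)/(2\beta+d)}\big\}\lesssim1,$$
because $\beta\ge\beta_1>d/4$. This proves the claim.

For any $j$, apply Lemma 11 at level $j'=\max(j,j_*)$ to $\mathcal M_j\mathbf f-g_{j'}$. Since $\eta_{j'}\le\eta_j$, the relation (5) and Lemma 12 give
$$\lambda\|\mathcal M_j\mathbf f-f_0\|^2\lesssim\phi_j+\bar R_{j'}\lesssim R_j+\rho.\tag{7}$$

**The selected level.** By (1), the posterior probability of $j$ is proportional to $e^{-C_j/2}$, where
$$C_j=R_j+U_j-U_j',\qquad U_j=2Z^T(I-A_j)\mathbf f,\qquad U_j'=Z^TA_jZ-\operatorname{tr}A_j .$$
We have $\mathbb EU_j^2\le4\phi_j$ and $\mathbb EU_j'^2\lesssim N_j$. The fourth moments are bounded by constants times the squared second moments. Put
$$e_j=|U_j|+|U_j'|,\qquad \Xi=\sum_j(e_j-R_j/2)_+ .$$
If $N_j\le\pi^{-2}$, the inequality $(|z|-t)_+\le z^2/(4t)$ gives $\mathbb E(e_j-R_j/2)_+\le2+\mathbb E|U_j'|\lesssim\sqrt{N_j}$. If $N_j>\pi^{-2}$, we use
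$$\mathbb E(e_j-R_j/2)_+\le\frac{8\,\mathbb Ee_j^4}{R_j^3}\lesssim\frac{(R_j/\pi)^2}{R_j^3}\le\frac1{\pi^3N_j}.$$
Summing the two geometric series yields $\mathbb E\Xi\lesssim1/\pi$.

Let $\hat\jmath$ be the posterior draw of the level and $\mathcal H$ the entropy of its posterior law. Then $\mathbb E[C_{\hat\jmath}\mid Y]\le C_{j_*}+2\mathcal H$. Comparison with the distribution $(2^{-j-1})_{j\ge0}$ shows that $\mathcal H\le\mathbb E[\hat\jmath+1\mid Y]$. Moreover,
$$(j+1)^2\le C\sqrt{N_j}\le\pi N_j/8+C'/\pi.\tag{8}$$
Since $C_j\ge R_j/2-\Xi$ and $\mathbb EC_{j_*}=R_{j_*}$, we get $\frac12\mathbb ER_{\hat\jmath}\le R_{j_*}+\frac14\mathbb ER_{\hat\jmath}+C/\pi$. Therefore
$$\mathbb ER_{\hat\jmath}\lesssim\rho.\tag{9}$$

**Proof of (4).** Write $f^{(k)}=\mathcal M_{\hat\jmath}\mathbf f+\mathcal M_{\hat\jmath}Z+W$. Given $(Y,\hat\jmath)$, the process $W$ is centred and has variance function $\sigma_{\hat\jmath}^2$. The second bound in (4) follows from (6), (7), (9) and the inequality $Z^TA_jZ\le\operatorname{tr}A_j+R_j/2+\Xi$.

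For the first bound, in view of (7) and (9), it remains to control the selection bias $\mathbb E\mathcal M_{\hat\jmath}Z$. Let $\|\varphi\|=1$ and $\xi_j=\langle\varphi,\mathcal M_jZ\rangle$. By (6), $\mathbb E\xi_j^2\lesssim1/\lambda$. By the Cauchy–Schwarz inequality, (8) and (9),
$$(\mathbb E\xi_{\hat\jmath})^2\le\mathbb E(\hat\jmath+1)^2\sum_j\frac{\mathbb E\xi_j^2}{(j+1)^2}\lesssim\frac\rho\lambda .$$
Taking the supremum over $\varphi$ completes the proof. ∎

### B.2 The basic lower bound and proof of Theorem 7

For a cube $Q$, write $\pi_k(Q)=\pi_k|\mathcal D_k\cap Q|/|Q|$.

**Proposition 10.** *There are $c_0,C_0>0$ such that the following holds for all large $n$ and every voting rule. Let $2\le M\le n^{c_0}$, $\gamma=M^{-C_0}$ and $h_{\beta_1}/\gamma\le H\le h_{\beta_2}$.*

*(a) Suppose that $1/H\in\mathbb N$, and cut $[0,1]^d$ into cubes $Q$ of side $H$. Let $\mathcal B$ be a set of machines with $H^{-d}\pi_k^2|\mathcal D_k|\le\gamma$ for all $k\in\mathcal B$. Let $\mathcal G$ be the union of the cubes with $\sum_{k\notin\mathcal B}\pi_k(Q)\le\gamma$. Then $p_n(M)\ge c_0|\mathcal G|$.*

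*(b) If $\max_k\pi_k(Q(x_0,H))\le\gamma$, then $p_n(M,x_0)\ge c_0$.*

*Proof.* We begin with (a).

**Two priors.** Fix a smooth $\psi$ with compact support in $(0,1)^d$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. Let $\psi_Q$ be its translate and dilate to the cube $Q$. There is $C_\psi\ge1$ such that $C_\psi^{-1}t^\beta\sum\pm\psi_Q\in C_1^\beta$ for all $\beta\in[\beta_1,\beta_2]$, whenever the sum runs over disjoint cubes of side $t\le1$. Put $\Lambda=(3C_\psi M)^{1/\beta_1}$.

Cut each $Q$ into fine cubes $q$ of side $h$, where $H/h$ is the smallest multiple of 4 for which
$$K:=(H/h)^{d/2}\ge M\Lambda^{d/2}.$$
Both $K$ and $\Lambda$ are bounded by a fixed power of $M$. If $C_0$ is large, there are therefore $\beta<\beta'$ in $[\beta_1,\beta_2]$ with $h_\beta=h/\Lambda$ and $h_{\beta'}=H/\Lambda$. For $a=M\varepsilon_{\beta'}$ we have
$$Ka=M\varepsilon_\beta,\qquad na^2h^d\le1,\qquad na^2H^d\le K^2.\tag{10}$$
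With independent uniform signs $\theta_Q$ and $\sigma_q$, let
$$F_0=a\sum_Q\theta_Q\psi_Q,\qquad F_1=Ka\Big(2\sum_q\sigma_q\psi_q-\sum_Q\theta_Q\psi_Q\Big).$$
Since $a\le H^{\beta'}/(3C_\psi)$ and $Ka\le h^\beta/(3C_\psi)$, we have $F_0\in C_1^{\beta'}$ and $F_1\in C_1^\beta$.

**The design.** A sum $N$ of independent indicators satisfies $\mathbb Ee^N\le e^{2\mathbb EN}$, so $P(N\ge2\mathbb EN+3\log n)\le n^{-3}$. Because $\beta_1>d/4$, we have $3\log n\le\gamma nh_{\beta_1}^{3d/2}$ if $c_0$ is small and $n$ is large.

Let $\hat\pi_{kQ}$ be the number of covariates of machine $k$ in $Q$, divided by $nH^d$. By a union bound, the following holds with probability at least $1/2$. Each fine cube contains at most $3B^2nh^d$ covariates, and
$$\hat\pi_{kQ}\le2B\pi_k(Q)+\gamma H^{d/2},\qquad\sum_k\hat\pi_{kQ}\le3B^2,\qquad\sum_{k\notin\mathcal B}\hat\pi_{kQ}\le3B\gamma\ \text{ for }Q\subset\mathcal G.$$
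Fix such a design. Since $\sum_Q\hat\pi_{kQ}=\pi_k|\mathcal D_k|H^{-d}$ and $|\mathcal D_k|\le1$, every $k\in\mathcal B$ satisfies
$$\sum_Q\hat\pi_{kQ}^2\le(2B\pi_k+\gamma H^{d/2})\,\pi_k|\mathcal D_k|H^{-d}\le3B\gamma .$$

**Reduction to Lemma 13.** Take $x\in q_0\subset Q_0\subset\mathcal G$ with $\psi_{q_0}(x)=\psi_{Q_0}(x)=1$. Such points have total measure at least $4^{-d}|\mathcal G|$. Let $e_i(x)$ be the probability, under $f_0=F_i$ and given the design, that the events $\{\hat f(x)>0\}$ and $\{F_i(x)>0\}$ disagree. Put $\theta=\theta_{Q_0}$ and $u=a(\psi_{Q_0}-2\psi_{q_0})$. We apply Lemma 13, with the cubes $Q$ as cells and $Q_0$ as cell 0, to two models.

In model 0 the signal is $F_0-2a\theta\psi_{q_0}$, which equals $\theta u$ on $Q_0$. Given the signs, its likelihood ratio with respect to $F_0$ has second moment at most $e^{12B^2}$, by (10). By the Cauchy–Schwarz inequality, the vote misidentifies $\theta$ in model 0 with probability at most $e^{6B^2}\sqrt{e_0(x)}$.

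In model 1 the signal is $F_1$, conditioned on $\sigma_{q_0}=\theta$ and on the other fine signs in $Q_0$. On $Q_0$ it equals $w-K\theta u$ for a fixed $w$, and its value at $x$ is $Ka\theta$. On average over those other signs, the vote misidentifies $\theta$ with probability at most $2e_1(x)$.

Both signals are bounded by $3Ka$. By (10), we may take $t_{kQ}=9K^4\hat\pi_{kQ}$, $T=27B^2K^4$ and $\zeta=27BK^4\sqrt\gamma$ in Lemma 13. Its condition on $\zeta$ holds if $C_0$ is large. Applying the lemma for each value of $U$ and of the other fine signs, and averaging, gives
$$e^{6B^2}\sqrt{e_0(x)}+2e_1(x)\ge2^{-14}.$$
Thus $e_0(x)+e_1(x)$ is bounded below by a positive constant that depends only on $B$. A disagreement forces an error of at least $a=M\varepsilon_{\beta'}$ under $F_0$, and at least $Ka=M\varepsilon_\beta$ under $F_1$. Integrating over $x$ and the design proves (a).

For (b), take $Q_0=Q(x_0,H)$, $q_0=Q(x_0,h)$, $F_0=a\theta\psi_{Q_0}$ and $F_1=-K\theta u$. Let $\mathcal B$ contain all machines, and treat the complement of $Q_0$ as one cell with zero signal. The same design bounds give $\hat\pi_{kQ_0}\le3B\gamma$ for every $k$, and the argument applies at $x=x_0$ with $w=0$. ∎

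**Proof of Theorem 7.** For the first claim, use part (a) with $1/H=\lceil1/h_{\beta_2}\rceil$ and all machines in $\mathcal B$. Then $H^{-d}\pi_k^2|\mathcal D_k|\le2^dv_k$ and $\mathcal G=[0,1]^d$. For the second claim, use part (b) with $H=h_{\beta_2}$ and $\pi_k(Q)\le\pi_k$. In both cases the conditions of the proposition hold if $c$ is small. ∎

### B.3 Proof of Theorem 5

The draw (2) is a voting rule, so statement 2 implies statement 1.

For $\omega_k=\min(1,v_k)$ we have $\kappa=\kappa_n$ and
$$\sum_k\omega_k\frac{|\mathcal D_k|}{n_k}\le\sum_k\frac{v_k}{n\pi_k}=\frac{D_n}n=\varepsilon_{\beta_2}^2 .$$
By Theorem 3 and Markov's inequality, for every $\delta>0$,
$$p_n(M)\le|\{\kappa_n\le\delta\}|+C(M\delta)^{-2}+P(\Omega_n^c).$$
Hence statement 3 implies statement 2. The assertion about the $L_2$-norm follows from Theorem 3 in the same way.

Now suppose that statement 3 fails. Along a subsequence there are $\delta_n\to0$ and $c_1>0$ such that $E_n=\{\kappa_n\le\delta_n\}$ has measure at least $c_1$. Fix $M\ge2$, let $\gamma=M^{-C_0}$, and fix an integer $L\ge2$ with
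$$B^2L^{-d}\le\gamma,\qquad\frac{2(2d+1)}{L\gamma}\le\frac{c_1}2 .$$

We first select a scale that is far from the sizes of most regions. Let $1/H_l=(2L^2)^l\lceil1/h_{\beta_2}\rceil$ for $l=1,\dots,L$. The intervals $[H_l/L,LH_l]$ are disjoint. For one of these values, say $H$, we therefore have
$$\sum_{k:\,H/L\le\ell_k\le LH}\pi_k|\mathcal D_k|\le1/L.\tag{11}$$
For large $n$ this $H$ is admissible in Proposition 10, and $H^{-d}/D_n$ is bounded in $n$.

Let $\mathcal B$ consist of the machines with $\ell_k<H/L$ or $v_k\le\sqrt{\delta_n}$. For large $n$, all of them satisfy $H^{-d}\pi_k^2|\mathcal D_k|\le\gamma$. We split the sum $\sum_{k\notin\mathcal B}\pi_k(Q)$ according to whether $Q\subset\mathcal D_k$.

If $Q$ meets $E_n$, the machines $k\notin\mathcal B$ with $Q\subset\mathcal D_k$ contribute at most $\sqrt{\delta_n}\le\gamma/2$, by the definition of $\kappa_n$.

For the other machines, note that the cubes not contained in $\mathcal D_k$ cover at most a fraction $2dH/\ell_k$ of $\mathcal D_k$. We use this for $\ell_k>LH$, and (11) otherwise, to get
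$$\sum_Q|Q|\sum_{k\notin\mathcal B:\ Q\not\subset\mathcal D_k}\pi_k(Q)\le\frac{2d+1}L .$$
By Markov's inequality, the inner sum exceeds $\gamma/2$ only on cubes of total measure at most $c_1/2$.

It follows that $|\mathcal G|\ge c_1/2$. Proposition 10 now gives $\limsup_np_n(M)\ge c_0c_1/2$ for every voting rule. This bound does not depend on $M$, so statement 1 fails. ∎

### B.4 Proof of Theorem 6

**Necessity.** Suppose that statement 2 fails. Given $\nu>0$, let $M=(\log n)^\nu$ and $\gamma=M^{-C_0}$. For infinitely many $n$ there is a $\beta$ that violates (3) with $L=1/\gamma$. Put $H=\max(h_\beta,h_{\beta_1}/\gamma)$. Then $h_\beta\le H\le Lh_\beta$, so $\pi_k(Q(x_0,H))\le\gamma$ for all $k$. Also $H\le h_{\beta_2}$ for large $n$. By Proposition 10(b), $p_n(M,x_0)\ge c_0$ infinitely often.

**Sufficiency.** We may assume that $\nu'\ge1$. Let $b_j=2^{-j}h_{\beta_2}$, for those $j\ge0$ with $b_j\ge h_{\beta_1}$. For each $j$, choose a machine $k_j$ that satisfies (3) with $h_\beta=b_j$. Then $\pi_{k_j}\ge L^{-d-1}$, and the box $\mathcal D_{k_j}\cap Q(x_0,Lb_j)$ contains a cube $Q_j$ of side $b_j/(BL^d)$.

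The number $r_j=n\pi_{k_j}|Q_j|$ is at least $nb_j^dL^{-C}$, which grows polynomially in $n$. Cut $Q_j$ into $L_0^d$ subcubes, with $L_0$ as in the proof of Lemma 11. With probability tending to one, for all $j$, each subcube contains of the order of $r_j$ covariates of machine $k_j$. Every polynomial $p$ of degree below $s$ then satisfies
$$\sum_{i:\,X_{k_j,i}\in Q_j}p(X_{k_j,i})^2\gtrsim r_j\sup_{Q_j}p^2\ge r_jL^{-C}p(x_0)^2 .$$

Let $T_j=\sum_iw_iY_{k_j,i}$ be the value at $x_0$ of the least squares polynomial of degree below $s$ fitted to these observations. The weights reproduce such polynomials. By the last display, $\sum_iw_i^2\le L^C/r_j$, and hence $\sum_i|w_i|\le L^C$.

Let $j_*$ be the largest $j$ with $b_j\ge h_\beta$. For $j\ge j_*$ we have $b_j\le2h_\beta$, and so $b_j^\beta\lesssim(nb_j^d)^{-1/2}$. Taylor's theorem and a Gaussian tail bound give a constant $C_1$ such that, with probability tending to one uniformly in $\beta$ and $f_0$,
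$$f_0(x_0)\in I_j:=\big[T_j-L^{C_1}(nb_j^d)^{-1/2},\ T_j+L^{C_1}(nb_j^d)^{-1/2}\big]\qquad\text{for all }j\ge j_*.$$
This uses the regularity of $f_0$ only on $Q(x_0,2Lh_\beta)$.

Define $\hat f(x_0)$ as the smallest minimiser of $\Phi(u)=\sum_j2^j\operatorname{dist}(u,I_j)$. Each term is convex and is computed on one machine, so this is a voting rule. To the right of $I_{j_*}$, the terms with $j>j_*$ are nondecreasing, because their intervals contain $f_0(x_0)$. The slope of $\Phi$ there is thus at least $2^{j_*}-\sum_{j<j_*}2^j=1$. Likewise, the slope is at most $-1$ to the left of $I_{j_*}$. Hence $\hat f(x_0)\in I_{j_*}$, and $|\hat f(x_0)-f_0(x_0)|\le2L^{C_1}\varepsilon_\beta$. ∎

## C Proofs for the examples

### C.1 Proof of Corollary 8

Here $\pi_k=1/r$ and $v_k=D_n/(mr)$. With $\omega_k=1$ we have $\kappa\ge1/B$ and $\sum_k|\mathcal D_k|/n_k=mr/n$, so the first claim follows from Theorem 3. The second follows from Theorem 5, since $\kappa_n\asymp\min\{1,D_n/(mr)\}$.

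The left side of (3) is at most $\min\{1/m,(Lh_\beta)^d/r\}$. It is at least $2^{-d}$ times this number, because $x_0$ lies in one of the regions. The third claim now follows from Theorem 6. ∎

### C.2 Proof of Corollary 9

In the first case $\kappa_n$ is the constant $\sum_k(n_k/n)\min\{1,D_nn_k^2/n^2\}$. If the machines with $n_k\ge cn/\sqrt{D_n}$ hold a fraction $t$ of the data, where $c\le1$, then $c^2t\le\kappa_n\le t+c^2$. In the second case $\kappa_n\asymp\min\{1,D_n|\mathcal D_k|\}$ in the interior of $\mathcal D_k$. Both claims follow from Theorem 5. ∎

### C.3 Technical lemmas

**Lemma 11.** *There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which, for all $k$, all $j\le J_k$ and all $g\in H^s(\mathbb R^d)$,*
$$n\pi_k\int_{\mathcal D_k}g^2+\frac{n_k}{N_j}\sup_{\mathcal D_k}g^2\ \lesssim\ \sum_ig(X_{k,i})^2+n\pi_k\eta_j^{2s}|g|_s^2 .$$

*Proof.* On the unit cube, the gradient of a polynomial of degree below $s$ is bounded by a constant times its supremum norm. There is thus an integer $L_0$ with the following property. If a cube $Q$ is cut into $L_0^d$ equal subcubes, every such polynomial $p$ satisfies $|p|\ge\frac12\sup_Q|p|$ on one of them.

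For each $k$ and $j\le J_k$, cut $\mathcal D_k$ into $N_j$ cubes of side $\eta_j$, and cut each of these into $L_0^d$ subcubes. Let $\Omega_n$ be the event that every subcube contains at least $n_k/(2BL_0^dN_j)$ covariates of machine $k$. There are at most $2L_0^dn$ subcubes, and $n_k/N_j\ge(\log n)^2$. Chernoff's bound therefore gives $P(\Omega_n)\to1$.

Let $Q$ be a cube of side $\eta_j$ in this partition. Take $p$ from Lemma 16, let $e=\sup_Q|g-p|$, and let $Q'$ be a subcube on which $|p|\ge\frac12\sup_Q|p|$. Then $\sup_Q|g|\le2\inf_{Q'}|g|+3e$. Since $n_k/N_j=n\pi_k\eta_j^d$, on $\Omega_n$ we get
$$n\pi_k\eta_j^d\sup_Qg^2\lesssim\sum_{i:\,X_{k,i}\in Q}g(X_{k,i})^2+n\pi_k\eta_j^{2s}|g|_{H^s(Q)}^2 .$$
Summing over $Q$ proves the lemma. ∎

**Lemma 12.** *Let $f_0\in C_1^\beta$ with $\beta\in[\beta_1,\beta_2]$, and let $j\le J_k$. There is $g_j\in H^s(\mathbb R^d)$ with*
$$\sup_{\mathcal D_k}|g_j-f_0|\lesssim\eta_j^\beta,\qquad\|g_j\|_j^2\lesssim n_k\eta_j^{2\beta}+\pi_kN_j .$$

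*Proof.* We drop the indices of $\eta,\tau,\ell,\pi,N$. Since $(\tau\eta)^{-2\alpha}=n\eta^d=n_k/(\pi N)\gtrsim1$, we have $(\tau\ell)^d\lesssim N$.

Let $z$ be the centre of $\mathcal D_k$, and let $p$ be the Taylor polynomial of $f_0$ at $z$ of degree $\lceil\beta\rceil-1$. Let $\chi$ be a smooth, compactly supported function equal to 1 on $[-1,1]^d$, and put $\chi_t=\chi((\cdot-z)/t)$. By Taylor's theorem, $F=\chi_\ell(f_0-p)$ lies in a fixed multiple of $C_1^\beta$.

Convolve $F$ at bandwidth $\eta$ with a smooth, compactly supported kernel that reproduces polynomials of degree $s$. The result $\tilde F$ satisfies $\|\tilde F-F\|_\infty\lesssim\eta^\beta$, its derivatives of order $s$ are $O(\eta^{\beta-s})$, and its support has measure $O(\ell^d)$. By (5),
$$\|\tilde F\|_j^2\lesssim\pi(\tau\ell)^d+n\pi\ell^d\eta^{2\beta}\lesssim\pi N+n_k\eta^{2\beta}.$$

Next let $t=\max(\ell,1/\tau)$. Rescaling (5), and using $\tau t\ge1$ and $\deg p\le\alpha$, gives $\|\chi_tp\|_j^2\lesssim\pi(\tau t)^d\max(1,t)^{2\alpha}$. If $t=\ell$, this is $O(\pi N)$. If $t=1/\tau$, it is at most
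$$\pi(1+\tau^{-2\alpha})=\pi+n\pi\eta^{2\alpha+d}\le\pi N+n_k\eta^{2\beta}.$$
The function $g_j=\tilde F+\chi_tp$ has the stated properties. ∎

The next lemma is the core of the lower bounds. It concerns observations $Y=\mu+Z$, where $Z$ is standard normal and independent of $\mu$. The finitely many coordinates are grouped into blocks $Y_{kQ}$ by machine $k$ and cell $Q$, and one cell is labelled 0. We write $Y_k=(Y_{kQ})_Q$ and $\mu_Q=(\mu_{kQ})_k$.

Under each of two laws $P^0$ and $P^1$, the vectors $\mu_Q$ are independent, and they are symmetrically distributed for $Q\ne0$. Under $P^i$,
$$\mu_{k0}=w_k^i+\lambda_i\theta u_k,\qquad\lambda_0=1,\quad\lambda_1=-K.$$
Here $\theta$ is a uniform sign independent of $Z$ and of the other cells, and the vectors $w_k^i$ and $u_k$ are deterministic.

**Lemma 13.** *There is a universal $c>0$ with the following property. Let $1\le K\le T$ and $0<\zeta\le cT^{-16}$. Suppose that $|\mu_{kQ}|^2\le t_{kQ}$ almost surely under both laws, where the numbers $t_{kQ}$ and a set $\mathcal B$ of machines satisfy*
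$$\max_Q\sum_kt_{kQ}\le T,\qquad\max_{k\in\mathcal B}\sum_Qt_{kQ}^2\le\zeta^2,\qquad\sum_{k\notin\mathcal B}t_{k0}\le\zeta .$$
*For measurable real functions $g_k$, let $S=\sum_kg_k(Y_k)$. Put $\hat\theta=1$ if $S>0$ and $\hat\theta=-1$ otherwise. Then*
$$P^0(\hat\theta\ne\theta)+P^1(\hat\theta\ne\theta)\ge2^{-14}.$$

*Proof.* All constants in this proof are universal. Put $\delta=2^{-14}$, and suppose that both error probabilities are below $\delta$. Let $A=A_0T$, where the constant $A_0\ge4$ is fixed in Step 6. The constant $c$ is chosen after $A_0$. By the parallelogram law, $|w_k^i|^2+\lambda_i^2|u_k|^2\le t_{k0}$.

Let $q_k^i$ be the density of $Y_k$ under $P^i$, and let $k\in\mathcal B$. The law of $Y_{k0}$ is within total variation distance $\sqrt\zeta$ of pure noise. By symmetry and independence, the joint law of the other blocks of $Y_k$ has chi-squared divergence from pure noise at most $\prod_Q\cosh t_{kQ}-1\le e^{\zeta^2/2}-1$. Hence
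$$\|q_k^0-q_k^1\|_1\lesssim\sqrt\zeta,\qquad k\in\mathcal B.\tag{12}$$

**Step 1: a variance inequality.** For $\mathcal A\subset\mathcal B$ and bounded functions $F_k(Y_k)$, we claim that under either law
$$\operatorname{Var}\Big(\sum_{k\in\mathcal A}\mathbb E[F_k\mid\mu]\Big)\le4\Big(\max_Q\sum_{k\in\mathcal A}t_{kQ}\Big)\sum_{k\in\mathcal A}\mathbb E\operatorname{Var}(F_k\mid\mu).\tag{13}$$

Let $\mu'$ be an independent copy of $\mu$, and condition on both. Let $L_{kQ}$ be the likelihood ratio of $\mathcal N(\mu_{kQ}',I)$ to $\mathcal N(\mu_{kQ},I)$, evaluated at $Y_{kQ}$. The variables $L_{kQ}-1$ are independent and centred, with variances at most $e^{4t_{kQ}}-1\le8t_{kQ}$.

Replacing $\mu_Q$ by $\mu_Q'$ changes $\mathbb E[F_k\mid\mu]$ by $a_{kQ}=\mathbb E[F_k(L_{kQ}-1)\mid\mu,\mu']$. Bessel's inequality gives $\sum_Qa_{kQ}^2/t_{kQ}\le8\operatorname{Var}(F_k\mid\mu)$, with the convention $0/0=0$. By the Cauchy–Schwarz inequality,
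$$\Big(\sum_{k\in\mathcal A}a_{kQ}\Big)^2\le\Big(\sum_{k\in\mathcal A}t_{kQ}\Big)\sum_{k\in\mathcal A}\frac{a_{kQ}^2}{t_{kQ}}.$$
Summing over $Q$ and applying Lemma 14 proves (13).

**Step 2: normalisation.** Add $\lceil A\rceil$ machines to $\mathcal B$, each observing one pure noise variable $Z_l'$, and replace $S$ by $S-\epsilon+\epsilon^2\sum_lZ_l'$. As $\epsilon\downarrow0$, the new decision converges almost surely to $\hat\theta$. For small $\epsilon$ both error probabilities therefore remain below $\delta$. We may thus assume that at least $A$ of the variables $g_k$, $k\in\mathcal B$, have no atoms.

For $k\in\mathcal B$, let $c_k$ be a median of $g_k$ under $P^0$, and let $G_k$ be $(g_k-c_k)/\sigma$ clipped to $[-1,1]$. The sum $\sum_{k\in\mathcal B}(\mathbb E^0+\mathbb E^1)G_k^2$ is continuous in $\sigma>0$. It tends to 0 as $\sigma\to\infty$, and to at least $2A$ as $\sigma\downarrow0$. Choose $\sigma$ such that
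$$\sum_{k\in\mathcal B}(\mathbb E^0+\mathbb E^1)G_k^2=A,\tag{14}$$
and rescale $S$ so that $\sigma=1$. Sums over $k$ below run over $\mathcal B$.

**Step 3: changing $\theta$ shifts $S$ by nearly a constant.** Fix $i$. We construct $Y^+$ and $Y^-$ with the laws of $Y$ given $\theta=1$ and $\theta=-1$. They share the means $\mu^*=(\mu_Q)_{Q\ne0}$ and all observations outside cell 0. In cell 0 we use independent maximal couplings: one for each $k\in\mathcal B$, and one for all remaining machines together. The last coupling fails with probability at most $\sqrt\zeta$.

For $k\in\mathcal B$, the two densities of $Y_{k0}$ are $1\pm\xi_k$ times their average, where
$$\xi_k=\tanh\big(\lambda_i\langle u_k,Y_{k0}-w_k^i\rangle\big),\qquad\mathbb E^i\xi_k^4\lesssim t_{k0}^2\le\zeta t_{k0}.$$
Write $G_k^\pm=G_k(Y_k^\pm)$. We use the maximality of the coupling, the inequality $|\xi|\le\zeta^{1/4}+\zeta^{-3/4}\xi^4$, and (14), to get
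$$\sum_k\mathbb E\Big[\big((G_k^+)^2+(G_k^-)^2\big)1\{Y_k^+\ne Y_k^-\}\Big]=2\sum_k\mathbb E^i\big[G_k^2|\xi_k|\big]\lesssim A\zeta^{1/4}.\tag{15}$$

Let $S^\pm$ be the value of $S$ at $Y^\pm$, and put $\Delta=\sum_k(G_k^+-G_k^-)$. By (15), the probability that some $k\in\mathcal B$ has both $Y_k^+\ne Y_k^-$ and $\max(|G_k^+|,|G_k^-|)=1$ is $O(A\zeta^{1/4})$. If this does not happen and the last coupling succeeds, clipping affects no term that changes. Hence
$$P(S^+-S^-\ne\Delta)\lesssim A\zeta^{1/4}.$$

The terms of $\Delta$ are independent given $\mu^*$, so (15) also gives $\mathbb E\operatorname{Var}(\Delta\mid\mu^*)\lesssim A\zeta^{1/4}$. Furthermore, $\mathbb E[\Delta\mid\mu^*]=\sum_k\mathbb E^i[2G_k\xi_k\mid\mu^*]$. Conditioning on $\mu$ instead of $\mu^*$ can only increase the variance of this sum. By (13) and (15), this variance is $O(TA\zeta^{1/4})$.

Let $m_i=\mathbb E\Delta$ and $\epsilon_0=1/(3T)$. By Chebyshev's inequality, for small $c$,
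$$P\big(|S^+-S^--m_i|>\epsilon_0\big)\le CA_0T^4\zeta^{1/4}\le\delta.\tag{16}$$

**Step 4: the two shifts have nearly opposite signs.** Put $z_k=\langle u_k,Y_{k0}\rangle$, so that $\mathbb E^iz_k^4\lesssim|u_k|^4$. We have $|\tanh y-y|\le y^2$, and both $|w_k^i|$ and $|\lambda_iu_k|$ are at most $\sqrt\zeta$. Therefore
$$\mathbb E^i(\xi_k/\lambda_i-z_k)^2\lesssim\zeta|u_k|^2 .$$
Two applications of the Cauchy–Schwarz inequality and (12) give
$$\big|(\mathbb E^0-\mathbb E^1)G_kz_k\big|^2\le(\mathbb E^0+\mathbb E^1)G_k^2\int z_k^2\,|q_k^0-q_k^1|\lesssim\zeta^{1/4}|u_k|^2\,(\mathbb E^0+\mathbb E^1)G_k^2 .$$
Now $m_i/\lambda_i=2\sum_k\mathbb E^i[G_k\xi_k/\lambda_i]$ and $\sum_k|u_k|^2\le T$. Summing over $k$ with the help of (14), we obtain for small $c$
$$|m_0+m_1/K|\le C\zeta^{1/8}\sqrt{AT}\le\epsilon_0.\tag{17}$$

**Step 5: $S$ concentrates near zero.** In both couplings, $S^-\le0<S^+$ with probability at least $1-2\delta$. Together with (16), this forces $m_0\ge-\epsilon_0$ and $m_1\ge-\epsilon_0$. By (17), it follows that $m_0\le2\epsilon_0$ and $m_1\le2K\epsilon_0$.

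Using (16) again, with probability at least $1-3\delta$ we have both $S^-\le0<S^+$ and $S^+-S^-\le3K\epsilon_0\le1$. Hence
$$P^i(|S|>1)\le3\delta,\qquad i=0,1.\tag{18}$$

**Step 6: anti-concentration.** By (14), one of the two laws has $\sum_k\mathbb E^iG_k^2\ge A/2$. We work under that law. By (12) and the choice of $c_k$, the events $\{G_k\ge0\}$ and $\{G_k\le0\}$ each have probability at least $1/4$. Thus $(\mathbb EG_k)^2\le\frac34\mathbb EG_k^2$, that is, $\operatorname{Var}G_k\ge\frac14\mathbb EG_k^2$. By (13) with $\mathcal A=\{k\}$, we also have $\operatorname{Var}G_k\le2\,\mathbb E\operatorname{Var}(G_k\mid\mu)$. Consequently
$$V=\sum_k\operatorname{Var}(G_k\mid\mu)\qquad\text{satisfies}\qquad\mathbb EV\ge A/16 .$$
On the other hand, $V\le\sum_k\mathbb E[G_k^2\mid\mu]$. Applying (13) to $F_k=G_k^2$ gives $\mathbb EV^2\le A^2+4TA\le2A^2$. The Paley–Zygmund inequality now yields $P(V\ge A/32)\ge2^{-11}$.

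Given $\mu$, all terms of $S$ are independent. For conditionally independent copies $g_k'$, we have
$$\sum_k\mathbb E\big[\min\{(g_k-g_k')^2,1\}\mid\mu\big]\ge V/2 .$$
By Lemma 15, if $A_0$ is a large enough universal constant, then $P(|S|\le1\mid\mu)\le1/2$ on the event $\{V\ge A/32\}$. Hence $P(|S|>1)\ge2^{-12}=4\delta$, which contradicts (18). ∎

## D Auxiliary lemmas

**Lemma 14** (Efron–Stein inequality; Theorem 3.1 of [2]). *Let $\Phi$ be a square-integrable function of finitely many independent random vectors. Let $\Phi^{(l)}$ be obtained by replacing the $l$th vector by an independent copy. Then $\operatorname{Var}\Phi\le\frac12\sum_l\mathbb E(\Phi-\Phi^{(l)})^2$.*

**Lemma 15** (Esseen [7]). *There is a universal constant $C$ such that, for finitely many independent real random variables $V_k$ with independent copies $V_k'$,*
$$\sup_yP\Big(\Big|\sum_kV_k-y\Big|\le1\Big)\le C\Big(\sum_k\mathbb E\min\{(V_k-V_k')^2,1\}\Big)^{-1/2}.$$

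**Lemma 16** (Proposition 4.3.2 of [3]). *Let $s>d/2$ be an integer, $Q$ a cube of side $\eta$, and $g\in H^s(Q)$. There is a polynomial $p$ of degree below $s$ with $\sup_Q|g-p|\le C_{s,d}\,\eta^{s-d/2}|g|_{H^s(Q)}$, where $|g|_{H^s(Q)}$ is the $L_2(Q)$-norm of the derivatives of order $s$.*
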